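# Slow Learning with Independent Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the players' payoffs are drawn independently from commonly known densities, that each player knows her own payoffs, and that all actions are observed. Such players can learn to play close to Nash equilibrium in the long run. We show that the time required can exceed every polynomial in the number of players. There are constants $\varepsilon,c>0$ and, for each large $n$, a prior of this kind on $n$-person games with two actions each and payoffs in $[0,1]$, with the following property. Under every learning rule, with probability at least $1-2^{-c\sqrt n}$, there is in each of the first $2^{c\sqrt n}$ periods a player who could gain more than $\varepsilon$ by deviating. For this prior the order of the exponent is sharp. It follows that myopically rational players cannot all be good predictors during this time, whether their beliefs are deterministic or hazy.

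## Slow Learning with Independent Payoffs

How long does it take to learn an equilibrium when each player knows her own payoffs but only the distribution of everyone else's? In the usual version of this question the payoffs are drawn independently from commonly known distributions. Jordan (1991) shows that the beliefs of sophisticated Bayesians then approach the set of Nash equilibria. Foster and Young (1996) show that behavior is a different matter: if beliefs are a deterministic function of the public history, rational players who predict well almost never converge to a mixed equilibrium. They also show that a little randomness in the beliefs removes the obstacle. Their prospecting rule eventually brings play close to equilibrium, with high probability, in every finite game. But prospecting is a blind search that makes no use of the prior. Could players who exploit the prior reach an approximate equilibrium in a number of periods that is polynomial in the size of the population?

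The known lower bounds for many-player games do not settle this. Hart and Mansour (2010) prove that exponentially many periods may be needed. Their bound for independent priors concerns pure equilibria, however, and their bound for mixed equilibria concerns exact equilibria in the worst case. Babichenko and Rubinstein (2022) obtain an exponential bound for approximate mixed equilibria. In their games, as in the two-person games of Göös and Rubinstein (2018), the payoffs of different players fit together to describe a single hidden path, and so are far from independent.

This difference matters. Some problems require a great deal of communication in the worst case but almost none under any product distribution (Sherstov, 2010). Nor does the obvious product distribution help: if all payoff entries are independent and uniform, then in a large game uniform mixing is already an approximate equilibrium with high probability. Work on chaotic learning in random games (Sanders, Farmer and Galla, 2018; Garnier-Brun, Benzaquen and Bouchaud, 2024) concerns particular rules, and leaves open that other rules succeed.

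In this paper we show that independence does not make learning fast. We construct a product prior under which *every* learning rule needs $2^{\Omega(\sqrt n)}$ periods before all players are approximately best replying. The prior meets the assumptions of Foster and Young's first impossibility result. Unlike that result, ours covers hazy beliefs, though it necessarily holds only for a finite time.

The difficulty is that an equilibrium always exists. It is easy to hide a rare coincidence between independent payoff functions. But the game must have an equilibrium even if the coincidence fails to occur, and the players may find that equilibrium instead. We therefore need coincidences that behave like independent accidents when examined in moderate numbers, although an exact counting identity forces one of them to occur. In the first part of the proof we construct such a family. In the second part we build a game in which every approximate equilibrium reveals one of the coincidences.

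## 2. An impossibility theorem under arbitrary learning

There are $n$ players, each with actions $\{0,1\}$ and a payoff function $u_i:\{0,1\}^n\to[0,1]$. A mixed profile is a vector $q\in[0,1]^n$, where $q_i$ is the probability that $i$ plays 1. It is an *$\varepsilon$-equilibrium* if

$$u_i(a_i,q_{-i})\le u_i(q)+\varepsilon\qquad\text{for all } i \text{ and } a_i .$$

The payoff functions are drawn once from a prior $\mu=\prod\mu_i$. Each player learns her own, and the game is then repeated with all actions publicly observed.

The players may also receive random signals $\omega_1,\dots,\omega_n$. These can have any joint distribution, provided that they are independent of the payoffs. A *learning rule* specifies each player's mixed action $q_i^t$ in period $t$ as a measurable function of $u_i$, $\omega_i$ and the history of play. The actions in period $t$ are then drawn independently according to $q^t$. The rule may be designed for the prior $\mu$, and it need not be rational or computable.

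**THEOREM 1.** *There are constants $\varepsilon,c,C>0$ such that, for every sufficiently large $n$, there is a prior $\mu=\prod\mu_i$, absolutely continuous with respect to Lebesgue measure, with the following properties.*

*(i) Under every learning rule,*

$$P\big(q^t\text{ is an }\varepsilon\text{-equilibrium for some }t\le 2^{c\sqrt n}\big)\le 2^{-c\sqrt n}.$$

*(ii) Under some learning rule, $q^t$ is an $\varepsilon$-equilibrium for all $t>2^{C\sqrt n}$.*

Let us see what this means for prediction. Suppose that in each period player $i$ forms a belief $p^t_{-i}$ about the others' actions. The belief may depend on anything she knows, and also on a fresh private random draw, which is its *haze*. She is *myopically rational* if she plays a best reply to this belief. Her behavior $q_i^t$ is the resulting probability of action 1, averaged over the current haze. Her *forecast error* is

$$e_i^t=E\,\max_{a_i}\big|u_i(a_i,p^t_{-i})-u_i(a_i,q^t_{-i})\big| ,$$

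where the expectation is again over the current haze. This is at most the expected $\ell_1$-distance between her belief and the others' behavior.

**COROLLARY.** *Under the prior of Theorem 1, suppose that the players are myopically rational. However their beliefs are formed, with probability at least $1-2^{-c\sqrt n}$ we have $\max_i e_i^t>\varepsilon/2$ in every period $t\le 2^{c\sqrt n}$.*

PROOF. A best reply to $p^t_{-i}$ loses at most $2e_i^t$ in expectation against $q^t_{-i}$. If all errors are at most $\varepsilon/2$, then $q^t$ is an $\varepsilon$-equilibrium. Now apply part (i). ∎

Three remarks will help to place the theorem. First, it concerns a specially constructed prior and a small absolute constant $\varepsilon$. It does not say that all independent priors are hard. Second, only $O(\sqrt n)$ players have significant private information. The payoffs of the rest are commonly known up to a small perturbation. Third, the criterion is that *every* player is within $\varepsilon$ of a best reply. We make no claim for the weaker criterion that exempts a fixed fraction of the players.

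## 3. A needle that must exist but cannot be found

We begin with a function whose degree is small compared with the number of arguments needed to determine its value. Such gaps go back to Nisan and Szegedy (1994), and were applied to communication by Nisan and Wigderson (1995). We use a version of the example of Ambainis (2006). For $s\in\{-1,1\}^4$, let

$$g(s)=(s_1s_2+s_2s_3+s_3s_4-s_1s_4)/2 .$$

This equals $s_1s_2$ if $s_1=s_3$, and $s_3s_4$ otherwise. Fixing two arguments never makes $g$ constant. Indeed, fixing $s_1,s_3$ or $s_2,s_4$ leaves plus or minus one of the other arguments, and fixing any other pair leaves a quadratic term.

Apply $g$ to four disjoint groups of four arguments, and then apply $g$ to the four results. After recoding inputs and output as 0 and 1, we obtain a function $f:\{0,1\}^{16}\to\{0,1\}$ with two properties:

(F1) $f$ is a multilinear polynomial of degree at most 4;

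(F2) fixing at most 8 arguments never makes $f$ constant.

For (F2), note that at most two groups contain three or more fixed arguments. Each of the other groups can produce either value, independently of the rest.

Let $b$ be a large integer, and put

$$M=2^{68b},\qquad K=2^{561b^2},\qquad p=(1-2^{-16})^{b/18}.$$

There are $32b$ *tables*, each consisting of $M$ *cells*, and each cell holds one bit. We write $z$ for the contents of all the tables. The tables are divided into $2b$ *blocks* of sixteen. The first $b$ blocks belong to team A and the others to team B.

A *site* is a choice of one cell from every table. A block *passes* at a site if $f$ equals 1 on the sixteen bits that the site selects from the block. Given sites numbered $1,\dots,K$, let $A_k(z)$ be 1 if all of team A's blocks pass at site $k$, and 0 otherwise. Define $B_k(z)$ likewise for team B. Finding a site where every block passes resembles the search problem of Yamakawa and Zhandry (2022). Here the low degree of $f$ will supply an exact identity as well.

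**LEMMA 1.** *For large $b$ the sites can be chosen so that:*

*(a) if all bits are independent and uniform, then for every set $S$ of at most $2^b$ sites,*

$$P(A_k=1\text{ for all }k\in S)\le p^{|S|},$$

*and the same holds for team B;*

*(b) any two sites share at most $17b$ cells.*

PROOF. Choose the cells of all sites independently and uniformly. Fix a team and a set $S$ of $r\le2^b$ sites, listed in increasing order. These sites make $16br$ selections from the team's tables. Call a selection *old* if an earlier site in $S$ selected the same cell. Given the preceding selections, each one is old with probability at most $r/M\le2^{-67b}$. Hence the probability that some set of size $r$ has more than $8.5br$ old selections is at most

$$K^r\,2^{16br}\,2^{-67b\cdot 8.5br}=2^{(16b-8.5b^2)r}.$$

The probability that (b) fails is at most $K^2\,2^{32b}M^{-17b}=2^{32b-34b^2}$. Summed over both teams and all $r$, these bounds total less than one for large $b$. Fix sites for which none of these events occurs.

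Now consider a set $S$ of size $r\le 2^b$. Of the $br$ pairs consisting of a site in $S$ and one of the team's blocks, at most $8.5br/9$ have nine or more old selections. Thus at least $br/18$ have at most eight. Reveal the selected bits one pair at a time, in the order of the sites. By (F2), each pair with at most eight old selections passes with conditional probability at most $1-2^{-16}$. This proves (a), and completes the proof of Lemma 1. ∎

From now on the sites are fixed and commonly known.

**LEMMA 2.** *For large $b$ there are numbers $\sigma_k\in\{-1,0,1\}$, not all zero, such that*

$$\sum_{k=1}^K\sigma_kA_k(z)B_k(z)=0 \tag{1}$$

*identically as a polynomial in $z$.*

PROOF. By (F1), each $A_kB_k$ is a multilinear polynomial of degree at most $8b$, and each of its monomials contains at most one cell from any table. The number of such monomials is at most

$$D=2^{32b}M^{8b}=2^{544b^2+32b}.$$

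Since $A_kB_k$ is a 0–1 function of $32b$ bits, inclusion–exclusion shows that its coefficients are integers of absolute value at most $2^{32b}$. Summing over subsets of the sites therefore produces at most $(2^{32b+1}K+1)^D$ different polynomials. For large $b$ this is less than $2^K$. So two different subsets have the same sum, and their difference gives (1). This completes the proof of Lemma 2. ∎

Changing all signs if necessary, choose a site $k_0$ with $\sigma_{k_0}=1$. Fix the $32b$ bits at this site at commonly known values that make every block pass. Call $z$ *admissible* if it has these values. Draw all other bits independently and uniformly. *The tables are still independent of one another.*

A *needle* is a site $k\ne k_0$ with $A_kB_k=1$. By (1), every admissible $z$ has a needle.

Suppose that each team knows only its own tables. In an *$L$-bit protocol* the teams send $L$ bits in a fixed order of speaking. Each bit is a function of the sender's tables and the preceding bits. A site is then named as a function of the $L$ bits.

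**LEMMA 3.** *If $16b\le L\le 2^b/3$, then every $L$-bit protocol names a needle with probability at most $200L^2p$.*

PROOF. Let $\pi$ be an initial segment of the conversation. The event that $\pi$ occurs is the intersection of an event concerning A's tables and an event concerning B's tables. Hence the teams' tables are independent given $\pi$, and each new bit changes only the conditional distribution of the sender's tables.

Call $\pi$ *rare* if $P(\pi)<2^{-2L}$. The complete conversation is rare with probability at most $2^{-L}$. If it is not rare, neither is any of its initial segments. Given a segment that is not rare, each team's tables have density at most $2^{16b+2L}\le2^{3L}$ with respect to the uniform distribution of Lemma 1.

Say that site $k$ is *promising for A* at $\pi$ if $P(A_k=1\mid\pi)>4p$, and similarly for B. Suppose that $\pi$ is not rare. Let $H$ be the set of sites that are promising for A at $\pi$, and put $Y=\sum_{k\in H}A_k$. We claim that

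$$E(Y\mid\pi)\le 12L. \tag{2}$$

Let $r=3L$, and expand $Y^r$ as a sum over sequences of $r$ sites in $H$. Under the uniform distribution, Lemma 1(a) bounds the expectation of each term by $p$ raised to the number of distinct sites in the sequence. Each successive site is either new or one of fewer than $r$ earlier ones. Thus the uniform expectation of $Y^r$ is at most $(p|H|+r)^r$. By Jensen's inequality and the density bound,

$$E(Y\mid\pi)\le\big[2^{3L}(p|H|+r)^r\big]^{1/r}=2p|H|+2r .$$

By the definition of $H$, we have $2p|H|\le E(Y\mid\pi)/2$. This proves (2). The same bound holds for B.

For each $k\ne k_0$, consider the first moment, if any, at which $k$ is promising for some team. At that moment it is not promising for the other team. If the moment follows a message, this is because only one team's distribution has changed. If it is the initial moment, we use Lemma 1(b). At most $17b/9$ of the $2b$ blocks at site $k$ contain nine or more of the bits fixed at $k_0$. One team therefore has at least $b/18$ blocks with at most eight fixed bits, and these all pass with probability at most $p$.

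Fix a segment $\pi$ that is not rare. By conditional independence and (2), the conditional probability that some site first becoming promising at $\pi$ is a needle is at most

$$4p\,(12L+12L)=96Lp .$$

There are $L+1$ moments to consider. Finally, if the named site has never been promising, it is a needle with conditional probability at most $4p$. The probability of success is therefore at most

$$2^{-L}+96L(L+1)p+4p\le 200L^2p .$$

This completes the proof of Lemma 3. ∎

## 4. Hiding the needle in a game

We now convert (1) into a system of paths, the paths into a vector field, and the vector field into a game. The first step uses the connection between polynomial identities and path-following arguments (Papadimitriou, 1994; Göös et al., 2022). The second adapts the construction of Hirsch, Papadimitriou and Vavasis (1989), in the Euclidean form due to Rubinstein (2016). We give the details because independence imposes an extra requirement: each table may enter the payoffs of only one player.

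**LEMMA 4.** *There is a set $V$ of $2^{O(b^2)}$ vertices, in which each vertex $v$ has a color in $\{1,2,3,4\}$, a site $k(v)$ and a set of cells $I(v)$. For each admissible $z$ there is a system of disjoint directed paths and cycles in $V$ such that:*

*(a) the colors follow the cyclic order $1,2,3,4$, each path begins with color 1 and ends with color 4, and each cycle has at least eight vertices;*

*(b) a fixed vertex $o$ begins a path for every $z$, and at every other end of a path, $k(v)$ is a needle for both of the two outermost vertices;*

*(c) the bits in $I(v)$ determine whether $v$ is used and, if so, its predecessor and successor;*

*(d) for any three consecutive vertices, the union of their sets $I(v)$ contains at most one cell from each table.*

PROOF. Write each polynomial $\sigma_kA_kB_k$ as a sum of terms, replacing a monomial with coefficient $\pm j$ by $j$ copies with coefficient $\pm1$. By (1), each monomial occurs equally often with the two signs. Fix a pairing of its positive and negative occurrences.

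For a pair whose positive term belongs to site $k$ and whose negative term belongs to site $k'$, create a directed chain of four new vertices, colored $1,2,3,4$. We say that it *leaves* $k$ and *enters* $k'$. Note that $k\ne k'$. Assign site $k$ to the first two vertices and site $k'$ to the last two. Let $I(v)$ consist of all cells of site $k$ for the first vertex, all cells of site $k'$ for the last, and the cells of the monomial for the two middle vertices. The cells of the monomial belong to both sites. There are at most $2^{64b}K$ terms, so $|V|=2^{O(b^2)}$.

Call a chain *live* if its monomial equals 1 at $z$. The number of live chains leaving $k$, minus the number entering $k$, is

$$\sigma_kA_k(z)B_k(z)\in\{-1,0,1\}.$$

Using a fixed ordering of the chains, match the live chains entering $k$ with those leaving $k$, with at most one left over. Join the last vertex of each entering chain to the first vertex of its partner. This matching depends only on the bits at site $k$.

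The live chains now form paths and cycles satisfying (a) and (c). At $k_0$ one leaving chain is unmatched, and it is the same chain for every admissible $z$. Let $o$ be its first vertex. Every other unmatched end is at a needle, which gives (b). Finally, the cells attached to any three consecutive vertices belong to a single site, which gives (d). This completes the proof of Lemma 4. ∎

Divide the coordinates of $\mathbb R^{4m}$ into four groups of $m$, one for each color. Give each vertex $v$ a unit vector $\phi_v$ whose entries are $\pm1/\sqrt m$ in the group of its color and zero elsewhere. By choosing the signs at random and applying Hoeffding's inequality, we can take $m=O(b^2)$ and arrange that

$$|\langle\phi_v,\phi_{v'}\rangle|\le 1/100\qquad\text{whenever }v\ne v' .$$

Vectors of different colors are exactly orthogonal.

If $v$ has predecessor $v^-$ and successor $v^+$, the *arc centered at $v$* is

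$$\gamma(s)=\tfrac12(1-s)^2\phi_{v^-}+\big(\tfrac12+s-s^2\big)\phi_v+\tfrac12s^2\phi_{v^+},\qquad 0\le s\le1 .$$

Give $o$ a fictitious predecessor with vector 0, so that it too has an arc. Call the segment from 0 to $\phi_o/2$ the *stem*. Let $\Gamma_z$ be the union of the stem and all the arcs. Every point $y$ on the arc centered at $v$ satisfies

$$\langle y,\phi_v\rangle\ge\tfrac12,\qquad |\langle y,\phi_{v'}\rangle|\le\tfrac1{100}\quad\text{for }v'\notin\{v^-,v,v^+\}. \tag{3}$$

One endpoint of $\Gamma_z$ is the origin. Each of the others is the midpoint of the vectors of two outermost vertices of a path, and will be called a *needle point*. Let

$$Q=[-2/\sqrt m,\;2/\sqrt m]^{4m},$$

a cube of diameter 8 in the Euclidean norm $|\cdot|$.

**LEMMA 5.** *There are absolute constants $h\in(0,1/100)$ and $\Lambda$, and for each admissible $z$ a $\Lambda$-Lipschitz map $F_z:Q\to\mathbb R^{4m}$, such that:*

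*(a) every coordinate of $F_z(x)$ is at most $3/(h\sqrt m)$ in absolute value;*

*(b) $F_z(x)$ depends on $z$ only through those directed arcs of $\Gamma_z$ that come within $3h$ of $x$;*

*(c) unless $x$ is within $3h$ of a needle point, there is an $x'\in Q$ with $\langle F_z(x),x'-x\rangle\ge h^2$.*

PROOF. We first record some geometry. The velocity on an arc is

$$\gamma'(s)=(1-s)(\phi_v-\phi_{v^-})+s(\phi_{v^+}-\phi_v).$$

Hence consecutive pieces of $\Gamma_z$, including the stem, have the same unit tangent where they meet. By (3), two points of $\Gamma_z$ at distance less than $1/4$ lie on the same piece or on consecutive pieces.

Two consecutive pieces involve at most four vertices, whose vectors are orthonormal apart from the fictitious one. Their union is therefore congruent to one of three fixed curves. Each of these curves is simple and regular, because the linear functional that assigns consecutive integers to the successive vertex vectors has positive derivative along it. By compactness there are absolute constants $\kappa,h_0>0$ with the following properties. The unit tangent is $\kappa$-Lipschitz in arc length, and any two points of $\Gamma_z$ at distance $d\le h_0$ are joined within $\Gamma_z$ by a curve of length at most $2d$.

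Next let $y$ lie on an arc, with forward unit tangent $T$. The linear functional that equals 1 on each nonzero vertex vector of the arc is at least $1/2$ at $y$ and is nonnegative at $T$. So no convex combination of $y$ and $T$ vanishes. By compactness, all such combinations have norm at least some absolute constant $c_1>0$.

Choose $h<1/100$ so that

$$9h\le h_0,\qquad 22h\kappa\le\tfrac12,\qquad 6h+10h^2\le c_1^2 .$$

Let $x,\tilde x$ be within $4h$ of $\Gamma_z$ and within $h$ of each other, and let $y,\tilde y$ be nearest points to them on $\Gamma_z$. Then $|y-\tilde y|\le9h$, so $y$ is joined to $\tilde y$ by a unit-speed curve $\eta$ in $\Gamma_z$ of length $\ell\le18h$. Suppose that $\ell>0$. The function

$$\psi(s)=\langle\eta(s)-x,\eta'(s)\rangle$$

has derivative at least $1-22h\kappa\ge1/2$ almost everywhere. Since $y$ is nearest to $x$, we have $\psi(0)\ge0$. Since $\tilde y$ is nearest to $\tilde x$, we have $\psi(\ell)\le|x-\tilde x|$. Thus $\ell\le2|x-\tilde x|$. Within $4h$ of $\Gamma_z$, therefore, the nearest point is unique, and both it and its tangent are locally Lipschitz in $x$ with absolute constants.

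We can now define the field. Let $r$ be the distance from $x$ to $\Gamma_z$. If $r\ge3h$, put $F_z(x)=-x$. Otherwise let $y$ be the nearest point, $T$ its forward unit tangent, and $\lambda=\min\{1,4|y|\}$. By (3), $\lambda=1$ except on the stem. Define $F_z(x)$ by linear interpolation in $r$ between the four vectors

$$T,\qquad (y-x)/h,\qquad -\lambda T-(1-\lambda)x,\qquad -x,$$

which are used at $r=0,h,2h,3h$ respectively. This map is Lipschitz with an absolute constant, and it satisfies (b). The coordinates of $y$ and $T$ are at most $1/\sqrt m$ in absolute value. This gives (a), and shows that all the points $x'$ chosen below lie in $Q$.

To prove (c), suppose that $x$ is not within $3h$ of a needle point, and write $\Delta=\langle F_z(x),x'-x\rangle$. If $r\ge3h$, take $x'=0$. Then $\Delta=|x|^2\ge9h^2$, because $0\in\Gamma_z$. If $r<3h$, then $\langle T,y-x\rangle=0$ when $y\ne0$, and $\langle T,y-x\rangle\ge0$ when $y=0$. There are five cases.

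*Case i): $r\le h$.* Put $\rho=r/h$ and $x'=y+T$. Then $\Delta\ge(1-\rho)+\rho^3h\ge h/8\ge h^2$.

*Case ii): $r>h$ and $y=0$.* Here $\lambda=0$, so $F_z(x)=-\theta x$ with $\theta\ge1$. Taking $x'=0$ gives $\Delta\ge h^2$.

*Case iii): $r>h$ and $y\ne0$ is on the stem.* Write $x=|y|T+\nu$, where $\nu\perp T$ and $|\nu|=r$. Then $F_z(x)$ is a convex combination of $-\nu/h$, $-T$ and $-x$. Take $x'=-T$. Each of these three vectors has inner product at least $h^2$ with $x'-x=-(1+|y|)T-\nu$.

*Case iv): $h<r\le2h$ and $y$ is on an arc.* Here $F_z(x)$ is a convex combination of $(y-x)/h$ and $-T$. Take $x'=y-T$. The inner products of these two vectors with $x'-x$ are $r^2/h$ and 1, so $\Delta\ge h$.

*Case v): $2h<r<3h$ and $y$ is on an arc.* Here $F_z(x)=-(1-\rho)T-\rho x$ for some $\rho\in[0,1]$. Put $W=-(1-\rho)T-\rho y$, so that $c_1\le|W|\le1$. Take $x'=y+W=(1-\rho)(y-T)$. Both $F_z(x)$ and $x'-x$ are within $3h$ of $W$. Hence $\Delta\ge c_1^2-6h-9h^2\ge h^2$.

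This completes the proof of Lemma 5. ∎

We next define a game $G(z)$ with payoffs in $[-1,1]$. Let $w$ be a large constant. There are three kinds of players.

*Searchers.* For each of the $4m$ coordinates $j$ there are $w$ searchers. If $\bar a_j$ is their average action, put

$$x_j=(4\bar a_j-2)/\sqrt m .$$

The searchers' actions thus determine a point $x\in Q$. The *named site* is $k(v)$, where $v$ maximizes $\langle x,\phi_v\rangle$ and ties are broken in a fixed order. Let $I(x)$ be the union of the sets $I(v)$ over all $v$ with $\langle x,\phi_v\rangle\ge1/4$.

*Informants.* There is one informant for each table. If $I(x)$ contains exactly one cell of her table, she receives 1 for playing the bit in that cell and 0 for playing the other bit. Otherwise she receives 0.

*Echoes.* Each informant has $2b+1$ echoes. An echo receives 1 for matching his informant's action and 0 otherwise. The majority action of the echoes of informant $l$ is the *report* $\zeta_l$.

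It remains to give the searchers' payoffs. Let $z[\zeta]$ be the admissible array in which every cell of table $l$, other than the one fixed at $k_0$, holds the bit $\zeta_l$. A searcher for coordinate $j$ receives 0 for action 0. For action 1 he receives

$$\beta\,F_{z[\zeta]}(x)_j,\qquad \beta=h\sqrt m/3 .$$

By Lemma 5(a), this lies in $[-1,1]$. The game has $O(b^2)$ players. Each informant's payoff function depends only on her own table, and the other payoff functions do not depend on $z$ at all.

**LEMMA 6.** *There are absolute constants $w$ and $\delta\in(0,1/25)$ such that the following holds for large $b$ and every admissible $z$. If actions are drawn from a $2\delta$-equilibrium of $G(z)$, then the named site is a needle with probability at least $1/2$.*

PROOF. Let $q$ be such an equilibrium, and let $\bar x=Ex$. Since actions are independent, $E|x-\bar x|^2\le16/w$. The event $\mathcal E=\{|x-\bar x|\le h\}$ therefore fails with probability at most $16/(wh^2)$. Take $w$ large enough that this is at most $0.1$.

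We first show that

$$P\big(F_{z[\zeta]}(x)\ne F_z(x)\big)\le \frac{16}{wh^2}+32b\,e^{-b/2}. \tag{4}$$

Suppose that no arc of $\Gamma_{z'}$, for any admissible $z'$, comes within $4h$ of $\bar x$. Then on $\mathcal E$ no such arc comes within $3h$ of $x$, and (4) follows from Lemma 5(b).

Suppose instead that some such arc does come within $4h$ of $\bar x$. On $\mathcal E$, it follows from (3) that only the vertices of that arc can have $\langle x,\phi_v\rangle\ge1/4$. By Lemma 4(d), the set $I(x)$ then contains at most one cell from each table. Let $J$ be the union of the sets $I(v)$ over all $v$ with $\langle\bar x,\phi_v\rangle\ge1/3$. This set is not random, and $J\subseteq I(x)$ on $\mathcal E$.

An informant whose table has a cell in $J$ therefore gains at least $0.9-0.1=0.8$ in expectation by playing the bit in that cell rather than the other bit. Since $2\delta<0.08$, she plays it with probability at least $0.9$. By the same calculation, so does each of her echoes. Hoeffding's inequality shows that the report is wrong with probability at most $e^{-b/2}$. Thus $z[\zeta]$ agrees with $z$ on $J$, except with probability at most $32b\,e^{-b/2}$.

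On $\mathcal E$, any arc within $3h$ of $x$ has a center $v$ with $\langle\bar x,\phi_v\rangle\ge1/2-4h\ge1/3$. By Lemma 4(c), the arcs with such centers are determined by the bits in $J$. Together with Lemma 5(b), this proves (4).

Put $\bar F=E\,F_{z[\zeta]}(x)$. All the fields have norm at most $6/h$. Hence (4) and the Lipschitz bound give

$$|\bar F-F_z(\bar x)|\le\frac{4\Lambda}{\sqrt w}+\frac{12}{h}\Big(\frac{16}{wh^2}+32b\,e^{-b/2}\Big). \tag{5}$$

Now consider a searcher $i$ for coordinate $j$. His own action moves $x$ by at most $4/(w\sqrt m)$. The expected advantage of action 1 over action 0 is therefore within $\Lambda/w$ of $\beta\bar F_j$. Since $q$ is a $2\delta$-equilibrium,

$$(q'-q_i)\,\beta\bar F_j\le2\delta+\Lambda/w\qquad\text{for every }q'\in[0,1].$$

Given $x'\in Q$, take $q'=(\sqrt m\,x'_j+2)/4$. Average over the searchers for coordinate $j$, and then sum over $j$. This yields

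$$\langle\bar F,x'-\bar x\rangle\le 48(2\delta+\Lambda/w)/h\qquad\text{for every }x'\in Q. \tag{6}$$

Recall that $Q$ has diameter 8. If $w$ is large enough and $\delta$ small enough, then for all large $b$, (5) and (6) imply

$$\langle F_z(\bar x),x'-\bar x\rangle<h^2\qquad\text{for every }x'\in Q .$$

By Lemma 5(c), $\bar x$ is within $3h$ of a needle point. On $\mathcal E$, the two vertices that define this point have $\langle x,\phi_v\rangle\ge1/2-4h$, while every other vertex has $\langle x,\phi_v\rangle\le1/100+4h$. By Lemma 4(b), the named site is then a needle. This completes the proof of Lemma 6. ∎

PROOF OF THEOREM 1. The game $G(z)$ has at most $C_0b^2$ players, for some absolute constant $C_0$. Given a large $n$, take $b=\lfloor\sqrt{n/C_0}\rfloor$. Bring the number of players up to $n$ by adding players who have zero payoffs and affect no one.

Draw the tables as in section 3. Add to every entry of every payoff function an independent perturbation, uniform on $[-\delta/2,\delta/2]$. Finally rescale all payoffs by $u\mapsto(u+2)/4$, so that they lie in $[0,1]$. Let $\mu$ be the resulting prior, and put $\varepsilon=\delta/4$.

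Each payoff function depends only on its owner's perturbations and, for an informant, on her own table. Hence $\mu$ is a product measure, and the perturbations make it absolutely continuous. Every $\varepsilon$-equilibrium of the resulting game is a $2\delta$-equilibrium of $G(z)$. Conversely, every Nash equilibrium of $G(z)$ is an $\varepsilon$-equilibrium of the resulting game.

To prove (i), fix a learning rule, and realize the random choice of actions by independent uniform variables. Condition on these variables, on the signals and on the perturbations. All of them are independent of the tables. The two teams can now simulate the learning process. In each period each team announces the actions of its $16b$ informants, and both can compute the actions of everyone else. The site named in period $t$ is thus the outcome of a protocol with $32bt$ bits.

Let $t\le p^{-1/5}$. For large $b$ we have $32bt\le2^b/3$, so Lemma 3 applies. After averaging over the conditioning, the site named in period $t$ is a needle with probability at most $200(32bt)^2p$. On the other hand, Lemma 6 shows that this probability is at least half the probability that $q^t$ is an $\varepsilon$-equilibrium. Summing over $t$ gives, for large $b$,

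$$P\big(q^t\text{ is an }\varepsilon\text{-equilibrium for some }t\le p^{-1/5}\big)\le400(32b)^2p^{2/5}\le p^{1/5}.$$

Since $p^{1/5}\le2^{-c\sqrt n}$ for a suitable constant $c>0$, this proves (i).

For (ii), each informant recovers her payoff function in $G(z)$ by undoing the rescaling and rounding. In the first $M$ periods she spells out, through her actions, an admissible table that generates this payoff function. The game $G(z)$ is then commonly known. From that time on the players use a Nash equilibrium of $G(z)$, selected by a fixed convention. Since $M=2^{68b}\le2^{C\sqrt n}$ for a suitable $C$, this concludes the proof of the theorem. ∎

We close with one variation and two open questions. The proof counts only the bits that the informants transmit. It therefore remains valid, with a smaller $c$, if every player may also broadcast polynomially many bits in each period.

The exponent $\sqrt n$ arises because a site specifies $O(b)$ cells of $O(b)$ address bits each, while the search costs $2^{\Theta(b)}$. Part (ii) shows that this exponent is correct for our prior. We do not know whether another independent prior forces the $2^{\Omega(n)}$ periods that correlated payoffs can require. Nor do we know whether independence permits polynomial learning when a small fixed fraction of the players is allowed to remain far from a best reply.
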